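\documentclass{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\Left}{\mathrm{L}}
\newcommand{\Right}{\mathrm{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\da}{\delta_{\mathrm{a}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bfseries A Sharp Stability Theorem for Weak Symmetry in Control Systems}
\author{Claude}
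\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control system is weakly invariant when its failure to commute with a group action (its ``residual'') is always an infinitesimal generator of that action. Welde, Link, and van Goor showed that this identity is equivalent to a cascade decomposition with a group affine driven subsystem. This work proves a quantitative form of their theorem, in the same setting of a free and proper action with a global section. We define the ``defect'' of a system as the largest distance from its residual to the generators, measured uniformly over the state space in an invariant metric. For matrix Lie groups with finitely many components, we show that a system with finite defect $\delta$ is, at each input value, a group affine cascade plus a remainder of size at most $(2+\eps)\delta$, for any $\eps>0$. The cascade can be chosen smooth in the input for control-affine systems, though not for all systems. The constant $2$ is optimal, and it is independent of the group, the dimension, and the metric. We also determine exactly which connected Lie groups satisfy the theorem. Each of the others admits systems of arbitrarily small defect that lie at infinite distance from every such cascade. Finally, when the residual is also nearly autonomous, we factor the group out of the error dynamics up to bounded disturbances, and we apply this to an aerial vehicle in a nonuniform force field.
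\end{abstract}

\section{Introduction}

Symmetry is useful in control largely because of the structure it forces on the dynamics. A system that is invariant under a free and proper group action splits into a cascade whose driven subsystem is left-invariant \cite{Grizzle}. A partially symmetric system still splits, but its driven subsystem is arbitrary \cite{Nijmeijer}. On Lie groups, the group affine systems have state-independent error dynamics, a property that underlies invariant filtering \cite{Barrau}.

Welde, Link, and van Goor \cite{WLvG}, building on \cite{WvG}, connected these ideas through weak invariance. Their main theorem states that a system is weakly invariant if and only if it is a cascade whose driven subsystem is group affine, with a group linear term independent of the driving state. The hypothesis is an exact identity, and an arbitrarily small perturbation can destroy it. Models that are only approximately symmetric have been studied in machine learning \cite{Wang}, but it is pointed out in \cite{WLvG} that this relaxation gives up much of the useful structure. It is therefore natural to ask whether a system that nearly satisfies the identity must be near a group affine cascade.

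Questions of this kind go back to Hyers \cite{Hyers}. On amenable groups they are usually answered by averaging with an invariant mean \cite{Szekelyhidi,Forti}, and Shulman \cite{Shulman} treated in this setting a class of equations involving finite-dimensional representations. On general groups, the obstructions lie in bounded cohomology \cite{BurgerMonod}. Closest to our algebraic arguments is Shtern's description of the finite-dimensional locally bounded quasirepresentations of connected Lie groups \cite{Shtern}, in which the quasimorphisms of Guichardet and Wigner \cite{GW} play a central role. These works concern maps on the group. For a control system, one must also bound a smooth remainder across all orbits at once, in a metric in which many generators may be unbounded.

In this work, we assign to a control system $f$ a defect $\delta(f)$, which vanishes exactly when $f$ is weakly invariant. We assume a free and proper action with a global section, and we measure vector fields in the supremum norm of any invariant metric. Our main result (Theorem~\ref{thm:main}) covers every matrix Lie group with finitely many components, amenable or not. At each input value $u$, the distance from $f_u$ to the group affine cascades satisfies
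\begin{equation}\label{eq:intro}
\tfrac12\,\delta(f_u)\le\dist(f_u)\le 2\,\delta(f_u),
\end{equation}
and both constants are optimal. The decomposition theorem of \cite{WLvG} corresponds to the case of zero defect.

The proof rests on two further contributions. First, for \textit{every} Lie group, \eqref{eq:intro} holds whenever the distance is finite. Second, we characterize the connected Lie groups for which finite defect always implies finite distance. The groups that fail, which we call exceptional, include $\R\times\widetilde{\mathrm{SL}}_2(\R)$. We also determine how regularly the cascade can depend on the input: smoothly for control-affine systems, and in general continuously (at the cost of a larger constant) but not differentiably.

Sec.~\ref{sec:prelim} collects background material, and Sec.~\ref{sec:defect} introduces the defect. Sec.~\ref{sec:structure} proves the sharp bound, the characterization of the groups, and the decomposition theorem. Sec.~\ref{sec:error} treats error dynamics, Sec.~\ref{sec:vehicle} studies an aerial vehicle, and Sec.~\ref{sec:conclusion} concludes.

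\section{Mathematical Preliminaries}\label{sec:prelim}

Standard results on the structure of Lie groups are used as in \cite{Knapp}. We write $\g$ for the Lie algebra of a Lie group $G$, $\z$ for the center of $\g$, and $\Left,\Right$ for left and right translation. A \textit{matrix Lie group} is one with a faithful finite-dimensional representation. A connected semisimple matrix Lie group has finite center.

\subsection{Group Actions and Control Systems}

A control system is a smooth map $f:\U\to\X(M)$, where the input space $\U$ is a manifold. Vector fields are regarded as control systems that do not depend on $u$. The following assumption is in force throughout.

\begin{assumption}
The action $\Phi:G\times M\to M$ is free and proper, the projection $M\to M/G$ has a global section $s$, and $M$ carries a $\Phi$-invariant Riemannian metric.
\end{assumption}

An invariant metric exists for every proper action, and any one may be chosen. Each point is uniquely of the form $x=\Phi_g\circ s(y)$, which trivializes $M\simeq M/G\times G$. We set
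\begin{align*}
\|f\|&=\sup_{u\in\U}\,\sup_{x\in M}|f_u(x)|\in[0,\infty],\\
(g\cdot f)_u&=\diff\Phi_g\circ f_u\circ\Phi_{g^{-1}}.
\end{align*}
This is a linear left action on control systems, and it preserves $\|\cdot\|$.

We identify $\xi\in\g$ with its generator $\xi_M\in\X(M)$, so that $g\cdot\xi=\Ad_g\xi$. Since $\Phi$ is free, $\xi\mapsto|\xi_M(x)|$ is a norm on $\g$ for each $x$. The \textit{bounded generators}
\[
\bb=\{\xi\in\g:\|\xi\|<\infty\}
\]
form an invariant subspace, on which $\|\cdot\|$ is an invariant norm.

For a control system $X$, let $\overline X$ be the invariant system that agrees with $X$ on the section, namely $\overline X_u(\Phi_g\circ s(y))=\diff\Phi_g\circ X_u\circ s(y)$. At $x=\Phi_g\circ s(y)$, the vector $(f-\overline X)_u(x)$ has the same length as $(g^{-1}\cdot f-X)_u(s(y))$. Hence
\begin{equation}\label{eq:bar}
\|f-\overline X\|\le\sup_{g\in G}\|g\cdot f-X\|.
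\end{equation}

\subsection{Cocycles}

Let a Lie group $H$ act smoothly and linearly on a finite-dimensional space $V$. A \textit{cocycle} is a map $\eta:H\to V$ with
\[
\eta(gh)=\eta(g)+g\cdot\eta(h).
\]
The cocycles $g\mapsto\zeta-g\cdot\zeta$ are called \textit{coboundaries}. A smooth cocycle is determined by its derivative at $e$ and its value at one point of each component. Thus, the smooth cocycles form a finite-dimensional space when $H$ has finitely many components.

A vector field $w$ on $G$ is \textit{group linear} if $w(gh)=\diff\Left_g w(h)+\diff\Right_h w(g)$. Equivalently, $w(g)=\diff\Right_g\eta(g)$ for a smooth cocycle $\eta:G\to\g$.

\begin{fact}[Whitehead's Lemma]\label{fact:whitehead}
If $H$ is connected and semisimple, every smooth cocycle $H\to V$ is a coboundary.
\end{fact}

A map is \textit{locally bounded} if it is bounded on compact sets.

\begin{lemma}\label{lem:smooth}
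Every locally bounded cocycle is smooth.
\end{lemma}
\begin{proof}
Let $c$ bound $|\eta|$ on a compact neighborhood of $e$. For fixed $n$, we have $\eta(g^n)=\sum_{j<n}g^j\cdot\eta(g)$, so $\limsup_{g\to e}|\eta(g)|\le c/n$. Hence $\eta$ is continuous at $e$. The homomorphism $g\mapsto(\eta(g),g)\in V\rtimes H$ is then continuous, and therefore smooth.
\end{proof}

\subsection{Quasimorphisms}

A map $q:H\to V$ is a \textit{quasimorphism} if $q(gh)-q(g)-q(h)$ is bounded, and it is \textit{homogeneous} if $q(g^n)=nq(g)$ for all $n\in\mathbb Z$. Every quasimorphism is at bounded distance from a homogeneous one. Homogeneous quasimorphisms are invariant under conjugation, restrict to homomorphisms on solvable subgroups, and vanish if bounded \cite{Calegari}.

\begin{fact}[{\cite[Prop.~7.8]{BIW}, \cite[Lem.~2.1]{BSH}}]\label{fact:qm}
If a simply connected simple Lie group has infinite center, then that center has rank one, and the group admits a nonzero continuous real-valued homogeneous quasimorphism.
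\end{fact}

We need the following known consequence.

\begin{lemma}\label{lem:qm}
Let $S$ be a simply connected semisimple Lie group with center $Z$. Every homomorphism $\chi:Z\to V$ extends to a unique locally bounded homogeneous quasimorphism $q_\chi:S\to V$, and $q_\chi$ is continuous.
\end{lemma}
\begin{proof}
We may take $V=\R$. For uniqueness, suppose that $q|_Z=0$, and let $S=KAN$ be an Iwasawa decomposition. Since $K/Z$ is compact, $q$ is bounded on $K$. On $AN$ it is a homomorphism, so it vanishes on the commutator subgroup $N$. On $A$ it is a homomorphism invariant under the Weyl group, so it vanishes there too. Thus $q$ is bounded, and $q=0$.

For existence, write $S$ as a product of simple factors. By uniqueness, the quasimorphism that Fact~\ref{fact:qm} provides on a factor is nonzero on the center of that factor. The restrictions of these quasimorphisms therefore span $\mathrm{Hom}(Z,\R)$.
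\end{proof}

\section{Approximate Symmetries of Control Systems}\label{sec:defect}

Following \cite{WLvG}, the \textit{residual} of $f$ is $\Delta_{(g,u)}=g^{-1}\cdot f_u-f_u$, and $f$ is \textit{weakly invariant} if $\Delta_{(g,u)}\in\g$ for all $g$ and $u$. The residual is \textit{autonomous} if it does not depend on $u$. The theorem we will strengthen reads as follows.

\begin{fact}[{\cite[Thm.~2 and Prop.~2]{WLvG}}]\label{fact:exact}
A control system is weakly invariant if and only if, in the trivialization, it has the form
\begin{equation}\label{eq:cascade}
\dot y=\tilde f_u(y),\qquad \dot g=w_u(g)+v_{(y,u)}(g),
\end{equation}
with $w_u$ group linear and $v_{(y,u)}$ left-invariant. The term $w$ is autonomous if and only if the residual is.
\end{fact}

We call \eqref{eq:cascade} a \textit{group affine cascade}. The next definition measures how far the residual is from the generators.

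\begin{definition}
The \textit{defect} and the \textit{autonomous defect} of $f$ are
\begin{align*}
\delta(f)&=\sup_{g\in G}\,\sup_{u\in\U}\,\inf_{\xi\in\g}\|\Delta_{(g,u)}-\xi\|,\\
\da(f)&=\sup_{g\in G}\,\inf_{\xi\in\g}\,\sup_{u\in\U}\|\Delta_{(g,u)}-\xi\|.
\end{align*}
We write $\dist(f)$ for the infimum of $\|f-F\|$ over all weakly invariant systems $F$ with autonomous residual.
\end{definition}

For a vector field, the two defects agree, and $\dist$ is the distance to the weakly invariant vector fields. In general, $\delta(f)=\sup_u\delta(f_u)$. The defect tests each group element separately, and it asks for no compatibility among the generators chosen for different elements.

The infima over $\xi$ are attained, since the functions being minimized are lower semicontinuous and dominate a norm on $\g$ up to an additive constant. Thus $\delta(f)=0$ exactly when $f$ is weakly invariant, and $\da(f)=0$ exactly when its residual is also autonomous. Both defects are subadditive, absolutely homogeneous, and at most $2\|f\|$. In particular,
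\begin{equation}\label{eq:lower}
\da(f)\le2\dist(f),\qquad\delta(f_u)\le2\dist(f_u).
\end{equation}

\subsection{An Approximate Cocycle on the Symmetry Group}

If $F$ is weakly invariant with autonomous residual, then $\eta(g)=F-g\cdot F$ is a smooth cocycle $G\to\g$, which we call the cocycle of $F$. Conversely, a smooth cocycle $\eta$ defines a vector field
\[
W_\eta(x)=\eta(h)_M(x),\qquad x=\Phi_h\circ s(y).
\]
Since $g\cdot\eta(g^{-1}h)=\eta(h)-\eta(g)$, we have $W_\eta-g\cdot W_\eta=\eta(g)$. So $W_\eta+\overline f$ is weakly invariant with cocycle $\eta$. Because $W_\eta$ vanishes on the section, applying \eqref{eq:bar} with both $f$ and $X$ replaced by $f-W_\eta$ gives
\begin{equation}\label{eq:W}
\|f-(W_\eta+\overline f)\|\le\sup_{g\in G}\|f-g\cdot f-\eta(g)\|.
\end{equation}

A system with finite defect provides only an approximate cocycle, in the following sense.

\begin{definition}
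A locally bounded map $\xi:G\to\g$ is a \textit{quasi-cocycle} if
\[
\sup_{g,h}\|\xi(gh)-\xi(g)-g\cdot\xi(h)\|<\infty.
\]
Two maps $\xi,\xi'$ are \textit{close} if $\sup_g\|\xi(g)-\xi'(g)\|<\infty$. The same terms apply to maps defined on the universal cover of the identity component and on its subgroups.
\end{definition}

When $\da(f)<\infty$, we can choose $\xi:G\to\g$ such that
\begin{equation}\label{eq:xi}
\|f-g\cdot f-\xi(g)\|\le c\quad\text{for all }g\in G,
\end{equation}
with $c=\da(f)$.

\begin{proposition}\label{prop:reduce}
Suppose that \eqref{eq:xi} holds for some $c<\infty$. Then $\xi$ is a quasi-cocycle, and $\dist(f)<\infty$ if and only if $\xi$ is close to a smooth cocycle.
\end{proposition}
\begin{proof}
Evaluating \eqref{eq:xi} at one state and one input shows that $\xi$ is locally bounded. The map $g\mapsto f-g\cdot f$ satisfies the cocycle identity exactly, so $\xi$ satisfies it up to $3c$. If $F$ has cocycle $\eta$, then $\|\xi(g)-\eta(g)\|\le c+2\|f-F\|$. The converse follows from \eqref{eq:W}.
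\end{proof}

\section{Defect and System Structure}\label{sec:structure}

This section bounds the distance by the defect whenever the distance is finite, then determines when it must be finite, and finally combines these results into a decomposition theorem.

\subsection{Distance to Weak Invariance}

The first theorem needs no hypothesis on $G$. In place of an invariant mean, its proof uses a minimal compact convex invariant set, a device from Furstenberg's boundary theory (see \cite{Glasner}).

\begin{theorem}[Sharp Bound]\label{thm:sharp}
For any Lie group $G$, if $\dist(f)<\infty$, then
\[
\tfrac12\,\da(f)\le\dist(f)\le2\,\da(f).
\]
Both bounds are attained by vector fields of positive defect with $G=\R$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lower}. For the upper bound, subtracting a weakly invariant system with autonomous residual changes neither quantity, so we may assume that $\|f\|<\infty$. Let $c=\da(f)$, and choose $\xi$ as in \eqref{eq:xi}. Then $\|\xi(g)\|\le c':=c+2\|f\|$.

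Let $\mathcal K$ be the set of all maps $\beta:G\to\bb$ such that $\|\beta(g)\|\le c'$ and
\begin{equation}\label{eq:K}
\big\|g\cdot(f-\beta(g))-h\cdot(f-\beta(h))\big\|\le2c
\end{equation}
for all $g,h\in G$. It contains $\beta(g)=-g^{-1}\cdot\xi(g)$, because then $g\cdot(f-\beta(g))$ is within $c$ of $f$. It is convex, and it is compact in the topology of pointwise convergence. It is also invariant under the translations $\beta\mapsto\beta(a^{-1}\,\cdot\,)$, because each $a\in G$ preserves $\|\cdot\|$. By Zorn's lemma, $\mathcal K$ contains a minimal nonempty compact convex invariant subset $\mathcal K_0$.

By invariance, the compact set $T=\{\beta(g):\beta\in\mathcal K_0\}\subset\bb$ does not depend on $g$. Choose an inner product on $\bb$ whose norm $|\cdot|_2$ dominates $\|\cdot\|$, and let $\zeta\in T$ maximize $|\cdot|_2$. The affine function $\ell(\tau)=2\langle\zeta,\zeta-\tau\rangle$ then satisfies
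\begin{equation}\label{eq:ell}
\|\tau-\zeta\|^2\le|\tau-\zeta|_2^2\le\ell(\tau)\quad\text{for all }\tau\in T.
\end{equation}

Fix $\eps>0$, and consider the set
\[
\{\beta\in\mathcal K_0:\ell(\beta(a))\ge\eps^2\text{ for all }a\in G\}.
\]
It is compact, convex, and invariant, and it omits every $\beta$ with $\beta(e)=\zeta$. By minimality, it is empty. By compactness, there are $a_1,\dots,a_n\in G$ such that the compact convex set
\[
\big\{\big(\ell(\beta(a_1)),\dots,\ell(\beta(a_n))\big):\beta\in\mathcal K_0\big\}
\]
is disjoint from $[\eps^2,\infty)^n$. A separating hyperplane gives weights $\alpha_i\ge0$, summing to one, with $\sum_i\alpha_i\ell(\beta(a_i))<\eps^2$ for all $\beta\in\mathcal K_0$. By \eqref{eq:ell} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weights}
\sum_i\alpha_i\|\beta(a_i)-\zeta\|\le\eps\quad\text{for all }\beta\in\mathcal K_0.
\end{equation}

Define the control system $X=\sum_i\alpha_i\,a_i\cdot(f-\zeta)$. Given $g\in G$, choose $\beta\in\mathcal K_0$ with $\beta(g)=\zeta$. Then
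\begin{align*}
g\cdot&(f-\zeta)-X\\
&=\sum_i\alpha_i\big[g\cdot(f-\beta(g))-a_i\cdot(f-\beta(a_i))\big]\\
&\quad+\sum_i\alpha_i\,a_i\cdot(\zeta-\beta(a_i)),
\end{align*}
which has norm at most $2c+\eps$ by \eqref{eq:K} and \eqref{eq:weights}. Now \eqref{eq:bar} gives $\|f-(\zeta+\overline X)\|\le2c+\eps$. The system $\zeta+\overline X$ is weakly invariant with autonomous residual, so the upper bound follows.

It remains to give examples. On $M=G=\R$ with the Euclidean metric, the field $\sin(x)\,\partial_x$ has distance at most $1$. Translation by $\pi$ shows that its defect is at least $2$, so the lower bound is attained.

Next, let $G=\R$ translate the second coordinate of $(y,x)\in\R^2$, again with the Euclidean metric. Choose a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=2$ on $[2,\infty)$, and let
\[
f=\psi\,\partial_x,\qquad\psi(y,x)=\operatorname{sgn}(y)\,\theta(xy).
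\]
This field is smooth, since it vanishes where $xy<1$. For each $y$, the function $\psi(y,\cdot)$ is nondecreasing. Its range is $[0,2]$ if $y>0$ and $[-2,0]$ if $y<0$. Thus each residual takes all its values in $[0,2]$ or all in $[-2,0]$, and $\delta(f)\le1$.

By Fact~\ref{fact:exact}, a weakly invariant field has $x$-component $kx+b(y)$ with $b$ smooth. If it lies at distance $D<\infty$ from $f$, then $k=0$, while $b\ge2-D$ for $y>0$ and $b\le D-2$ for $y<0$. Continuity at $y=0$ forces $D\ge2$, so the upper bound is attained.
\end{proof}

\subsection{Exceptional Symmetry Groups}

For connected $G$, write $G=\widetilde G/\Gamma$, where $\widetilde G$ is the universal cover and $\Gamma$ is discrete and central. Fix a Levi decomposition $\widetilde G=P\rtimes S$, with $P$ solvable and $S$ semisimple, both simply connected. Let $\sigma:\widetilde G\to S$ be the projection, and let $Z$ be the center of $S$. Note that $\sigma(\Gamma)\subseteq Z$.

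\begin{definition}\label{def:exceptional}
A connected Lie group $G$ is \textit{exceptional} if there exist a nonzero homomorphism $\chi:Z\to\z$ and a smooth cocycle $\eta:\widetilde G\to\g$ such that
\[
\eta(\gamma)=\chi(\sigma(\gamma))\quad\text{for all }\gamma\in\Gamma.
\]
\end{definition}

This is a linear condition on the pair $(\chi,\eta)$, which ranges over a finite-dimensional space. It involves neither $M$ nor the metric, and most familiar groups do not satisfy it.

\begin{proposition}\label{prop:matrix}
A connected Lie group is not exceptional if it is a matrix Lie group, if $\z=0$, or if $Z$ is finite. A simply connected Lie group is exceptional if and only if $\z\ne0$ and $Z$ is infinite.
\end{proposition}
\begin{proof}
Since $Z$ is finitely generated, a nonzero $\chi$ exists exactly when $\z\ne0$ and $Z$ is infinite. When $\Gamma$ is trivial, there is no further condition.

Now let $G$ be a matrix Lie group, and let $(\chi,\eta)$ satisfy the displayed identity. The image of $S$ in $G$ has finite center, so each $z\in Z$ has a power $z^k\in\Gamma$ with $k\ge1$. By Fact~\ref{fact:whitehead}, $\eta|_S$ is a coboundary. Since $z^k$ acts trivially on $\g$, we obtain $k\chi(z)=\eta(z^k)=0$. Thus $\chi=0$.
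\end{proof}

The next proposition is in the spirit of Shtern's structure theorem \cite{Shtern}. We give a direct proof, since we need closeness in the possibly infinite norm $\|\cdot\|$, and we need the quasimorphism to take central values.

\begin{proposition}\label{prop:structure}
Every quasi-cocycle $\xi:\widetilde G\to\g$ is close to $\eta-q\circ\sigma$, where $\eta$ is a smooth cocycle and $q:S\to\z\cap\bb$ is a locally bounded homogeneous quasimorphism.
\end{proposition}

\begin{proof}
We may subtract smooth cocycles from $\xi$ freely. We write $O(1)$ for terms whose norm $\|\cdot\|$ is bounded uniformly in all group variables.

Modulo $\bb$, the map $\xi$ is a locally bounded cocycle with values in $\g/\bb$. By Lemma~\ref{lem:smooth} and Fact~\ref{fact:whitehead}, its restriction to $S$ is a coboundary. After subtracting a coboundary from $\xi$, we therefore have $\xi(S)\subseteq\bb$.

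We next treat $P$ by the classical averaging argument \cite{Szekelyhidi}. As $P$ is solvable, there is a left-invariant mean on all bounded functions on $P$. For $p\in P$, let $\eta_0(p)$ be the mean of
\[
p'\mapsto\xi(pp')-p\cdot\xi(p')=\xi(p)+O(1).
\]
Then $\eta_0$ is close to $\xi|_P$. Taking the mean over $p'$ in
\begin{align*}
\xi(p_1p_2p')&-p_1p_2\cdot\xi(p')\\
&=\big[\xi(p_1p_2p')-p_1\cdot\xi(p_2p')\big]\\
&\quad+p_1\cdot\big[\xi(p_2p')-p_2\cdot\xi(p')\big]
\end{align*}
shows that $\eta_0$ is a cocycle. It is smooth by Lemma~\ref{lem:smooth}.

The group $S$ acts smoothly on the finite-dimensional space of smooth cocycles $P\to\g$ by $(t*\eta)(p)=t\cdot\eta(t^{-1}pt)$. This action preserves the subspace $\mathcal B$ of cocycles close to zero. Expanding $\xi(pt)=\xi(t\,(t^{-1}pt))$ in two ways gives
\[
\xi(p)+p\cdot\xi(t)=\xi(t)+t\cdot\xi(t^{-1}pt)+O(1).
\]
Since $\|\xi(t)\|<\infty$, it follows that $\eta_0-t*\eta_0\in\mathcal B$ for each $t\in S$. Fact~\ref{fact:whitehead}, applied to the cocycle $t\mapsto\eta_0-t*\eta_0$ with values in $\mathcal B$, yields an $S$-fixed cocycle $\eta_1\in\eta_0+\mathcal B$.

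Being fixed means that $\eta_1(tpt^{-1})=t\cdot\eta_1(p)$. Hence $pt\mapsto\eta_1(p)$ is a smooth cocycle on $\widetilde G$ that vanishes on $S$. After subtracting it, we have $\xi=O(1)$ on $P$, and still $\xi(S)\subseteq\bb$.

Finally, write $S=S_c\times S_n$, where $S_c$ is compact and $S_n$ has no compact factors. The isometry group of $(\bb,\|\cdot\|)$ is compact, so $S_n$ acts trivially on $\bb$. Thus $\xi|_{S_n}$ is a $\bb$-valued quasimorphism, and it is close to a locally bounded homogeneous one, $q_0$.

Since $\xi$ is locally bounded and $\bb$-valued on $S_c$, we have $\xi=O(1)$ on the normal subgroup $H=PS_c$. For $h\in H$ and $t\in S_n$, expanding $\xi(ht)=\xi(t\,(t^{-1}ht))$ in two ways gives
\[
\xi(ht)=h\cdot q_0(t)+O(1)=q_0(t)+O(1).
\]
Replacing $t$ by $t^k$ and letting $k\to\infty$ shows that $h\cdot q_0(t)=q_0(t)$. So $q_0(t)$ is fixed by $\widetilde G=HS_n$, and it lies in $\z$. We take $q$ to be $-q_0$ composed with the projection $S\to S_n$.
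\end{proof}

\begin{theorem}[Finite Distance]\label{thm:groups}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $G$ has finitely many components and that its identity component is not exceptional. Then $\da(f)<\infty$ implies $\dist(f)<\infty$.
\item Suppose that $G$ is connected and exceptional, and let it act on $M=G$ by left translation, with any left-invariant metric. Then there are vector fields $f$ of arbitrarily small defect with $\dist(f)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose $\xi$ as in \eqref{eq:xi}, and first let $G$ be connected. By Proposition~\ref{prop:structure}, the lift of $\xi$ to $\widetilde G$ is close to some $\eta-q\circ\sigma$. On $\Gamma$, the lift is constant, while $\eta$ and $q\circ\sigma$ are homomorphisms. Their difference is a bounded homomorphism, so $\eta=q\circ\sigma$ on $\Gamma$.

As $G$ is not exceptional, $q|_Z=0$, and Lemma~\ref{lem:qm} gives $q=0$. Then $\eta$ vanishes on $\Gamma$, so it descends to a smooth cocycle on $G$ that is close to $\xi$. Proposition~\ref{prop:reduce} now gives $\dist(f)<\infty$.

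In general, the action of the identity component $G^0$ also satisfies the standing assumption. So there is a system $F$ with $\|f-F\|<\infty$ and $F-g\cdot F\in\g$ for all $g\in G^0$. Let $g_1,\dots,g_n$ represent the left cosets of $G^0$, and put
\[
F'=\frac1n\sum_i\big(g_i\cdot F+\xi(g_i)\big).
\]
Each $g\in G$ permutes the terms $g_i\cdot F$ modulo $\g$, so $F'$ is weakly invariant with autonomous residual. Moreover, $\|f-F'\|\le\da(f)+\|f-F\|$.

For (ii), take $\chi$ and $\eta$ from Definition~\ref{def:exceptional}, and let $\xi=\eta-q_\chi\circ\sigma$. For $\gamma\in\Gamma$, the element $\eta(\gamma)=\chi(\sigma(\gamma))$ is central, so $\xi(g\gamma)=\xi(g)$. Thus $\xi$ descends to a continuous map on $G$.

Define a continuous vector field by $X(h)=\xi(h)_M(h)$. The value of $X-g\cdot X-\xi(g)$ at $h$ is that of the generator
\[
\xi(h)-\xi(g)-g\cdot\xi(g^{-1}h).
\]
These generators lie in a bounded subset of $\z$, because $q_\chi$ is a $\z$-valued quasimorphism. Central generators are left-invariant, so $\sup_g\|X-g\cdot X-\xi(g)\|<\infty$. By Whitney approximation, there is a smooth field $f$ with $\|f-X\|\le1$, and it satisfies \eqref{eq:xi} for some finite $c$.

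Suppose that $\dist(f)<\infty$. By Proposition~\ref{prop:reduce}, $\xi$ is close to a smooth cocycle. Then $q_\chi$ is close to a smooth cocycle on $S$, which has the form $t\mapsto\zeta-t\cdot\zeta$ by Fact~\ref{fact:whitehead}. This map takes finitely many values on $Z$, since the semisimple matrix group $\Ad(S)\subseteq\mathrm{GL}(\g)$ has finite center. Hence $\chi$ is bounded, contradicting $\chi\ne0$. Scaling $f$ makes its defect as small as desired.
\end{proof}

Thus the answer is not determined by the Lie algebra: $\R\times\widetilde{\mathrm{SL}}_2(\R)$ is exceptional, whereas $\R\times\mathrm{SL}_2(\R)$ is not.

Nor is it determined by the real-valued quasimorphisms of $G$ itself. Let $P$ be the three-dimensional Heisenberg group, let $\zeta$ span the center of its Lie algebra, and let $z_0$ generate the center of $\widetilde{\mathrm{SL}}_2(\R)$. Let $G$ be the quotient of $P\times\widetilde{\mathrm{SL}}_2(\R)$ by the subgroup generated by $\gamma=(\exp\zeta,z_0)$. The derivation that generates the dilations of $P$ and vanishes on $\mathfrak{sl}_2(\R)$ integrates to a cocycle with $\eta(\gamma)=2\zeta$, so $G$ is exceptional. However, a locally bounded homogeneous quasimorphism on $G$ vanishes at the commutator $\exp\zeta$, hence at $z_0$, and hence on $\widetilde{\mathrm{SL}}_2(\R)$. It is therefore a homomorphism.

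\subsection{Cascade Decompositions}

We can now state the quantitative form of Fact~\ref{fact:exact}.

\begin{theorem}[Approximate Weak Symmetry]\label{thm:main}
Suppose that $G$ has finitely many components and that its identity component is not exceptional (as holds for every matrix Lie group with finitely many components). Let $\delta(f)<\infty$ and $\eps>0$. Then, for each $u\in\U$, the dynamics can be written as
\begin{subequations}\label{eq:main}
\begin{align}
\dot y&=\tilde f_u(y)+r^{M/G}_u(y,g),\\
\dot g&=w_u(g)+v_{(y,u)}(g)+r^{G}_u(y,g),
\end{align}
\end{subequations}
where all terms are smooth in the state, $w_u$ is group linear, $v_{(y,u)}$ is left-invariant, and the remainder $r_u=(r_u^{M/G},r_u^G)\in\X(M)$ satisfies
\begin{equation}\label{eq:mainbound}
\|r_u\|\le(2+\eps)\,\delta(f).
\end{equation}
Conversely, every decomposition of the form \eqref{eq:main} has $\sup_u\|r_u\|\ge\frac12\delta(f)$. Neither $2$ nor $\frac12$ can be improved. Moreover:
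\begin{enumerate}[(i)]
\item If the fields $f_u$ span a finite-dimensional space (\textit{e.g.}, if $f$ is control-affine), all terms can be chosen smooth in the state and input jointly.
\item If $\da(f)<\infty$, all terms can be chosen jointly smooth and $w$ autonomous, with $\da(f)$ in place of $\delta(f)$ in \eqref{eq:mainbound}.
\item In every case, all terms can be chosen jointly continuous, with $13$ in place of $2+\eps$ in \eqref{eq:mainbound}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:exact}, a decomposition \eqref{eq:main} is the same as a splitting $f_u=F_u+r_u$ with $F_u$ weakly invariant. Theorems~\ref{thm:sharp} and~\ref{thm:groups}, applied to each field $f_u$, give \eqref{eq:intro}. This proves \eqref{eq:mainbound} when $\delta(f)>0$, and if $\delta(f)=0$ we take $F=f$. The converse is \eqref{eq:lower}, and optimality is part of Theorem~\ref{thm:sharp}. Applying the same two theorems to the whole system $f$ proves (ii) in the same way. For (i) and (iii), we may assume that $\delta(f)>0$.

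For (i), choose a basis $X_1,\dots,X_k$ of the span from among the fields $f_u$, and write $f_u=\sum_jc_j(u)X_j$. The coefficients are smooth, because they are linear combinations of point evaluations of $f_u$. Split each $X_j$ into a weakly invariant field and a field $B_j$ with $\|B_j\|<\infty$. Then $B_u=\sum_jc_j(u)B_j$ is continuous in $u$ for the norm $\|\cdot\|$, and $f-B$ is a smooth weakly invariant system.

For each $u_0$, there is a weakly invariant field $Y$ with $\|B_{u_0}-Y\|<(2+\eps)\delta(f)$. This inequality persists for $u$ near $u_0$. Patching these fields with a smooth partition of unity on $\U$ gives a smooth weakly invariant system $Y_u$, and we take $F_u=f_u-B_u+Y_u$.

For (iii), let $\mathcal Z$ be the finite-dimensional space of smooth cocycles $G\to\g$. Split it as $\mathcal Z'\oplus\mathcal Z''$, where $\mathcal Z''$ consists of the cocycles close to zero and is normed by $\|\eta\|_\infty=\sup_g\|\eta(g)\|$. The function
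\[
J(u,\eta)=\sup_g\|f_u-g\cdot f_u-\eta(g)\|
\]
is lower semicontinuous, and it is convex in $\eta$. By \eqref{eq:mainbound} with $\eps=\frac18$, for each $u$ there is a cocycle $\eta_u=\eta_u'+\eta_u''$ with $J(u,\eta_u)\le c:=\frac{17}4\delta(f)$.

Evaluation at one state shows that $u\mapsto\eta_u$ is locally bounded. Every limit point $\eta_*$ of $\eta_u$ as $u\to u_0$ has $J(u_0,\eta_*)\le c$, and hence $\|\eta_*-\eta_{u_0}\|_\infty\le2c$. It follows that $\eta'_u$ is continuous and that
\[
\limsup_{u\to u_0}\|\eta''_u-\eta''_{u_0}\|_\infty\le2c.
\]
Since $3c<13\,\delta(f)$, we have $J(u,\eta'_u+\eta''_{u_0})\le13\,\delta(f)$ for $u$ near $u_0$. A partition of unity gives a continuous family of cocycles with the same bound, and \eqref{eq:W} completes the proof.
\end{proof}

Continuity in (iii) cannot be upgraded to differentiability, whatever the constant. On $M=G=\U=\R$, the smooth system
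\[
f_u(x)=x\sqrt{u^2+(1+x^2)^{-1}}
\]
is within distance $1$ of $|u|x$, so its defect is at most $2$. Any decomposition with bounded remainder must have $w_u(x)=|u|x$. We do not claim that the constant $13$ is optimal.

\section{Error Dynamics}\label{sec:error}

When the residual is an autonomous generator, the group can be factored out of the relative motion of two trajectories \cite[Thm.~4]{WLvG}. A finite autonomous defect permits the same reduction, up to disturbances whose bounds do not involve the group states.

\begin{theorem}[Approximate Error Dynamics]\label{thm:error}
Let $G$ be as in Theorem~\ref{thm:main}, let $\da(f)<\infty$ and $\eps>0$, and take $\tilde f$, $w$, and $v$ from part (ii) of that theorem. Let $\mathcal D_y$ be the set of all $(\lambda,\rho)\in\T_y(M/G)\times\g$ such that
\[
\big|\diff s(\lambda)+\rho_M(s(y))\big|\le(2+\eps)\,\da(f).
\]
For any two solutions $(y,g)$ and $(\hat y,\hat g)$ of $f$, with inputs $u$ and $\hat u$, the error $\tilde g=\hat g^{-1}g$ and the reduced states satisfy
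\begin{align*}
\dot{\tilde g}&=w(\tilde g)+\diff\Left_{\tilde g}\big(v_{(y,u)}(e)+\rho\big)-\diff\Right_{\tilde g}\big(v_{(\hat y,\hat u)}(e)+\hat\rho\big),\\
\dot y&=\tilde f_u(y)+\lambda,\qquad\dot{\hat y}=\tilde f_{\hat u}(\hat y)+\hat\lambda,
\end{align*}
for some signals $(\lambda,\rho)\in\mathcal D_y$ and $(\hat\lambda,\hat\rho)\in\mathcal D_{\hat y}$.
\end{theorem}

\begin{proof}
Along the first solution, set $\lambda=r_u^{M/G}$ and $\rho=\diff\Left_{g^{-1}}r_u^G$. Then $\diff\Phi_{g^{-1}}r_u=\diff s(\lambda)+\rho_M(s(y))$, so $(\lambda,\rho)\in\mathcal D_y$ by invariance of the metric. Define $(\hat\lambda,\hat\rho)$ likewise. Differentiating $g=\hat g\tilde g$ gives
\[
\diff\Left_{\hat g}\dot{\tilde g}=\dot g-\diff\Right_{\tilde g}\dot{\hat g}.
\]
It remains to substitute \eqref{eq:main} and use $w(g)-\diff\Right_{\tilde g}w(\hat g)=\diff\Left_{\hat g}w(\tilde g)$.
\end{proof}

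The relative motion thus obeys a differential inclusion on $G\times(M/G)^2$, the same reduced space as in the exact theory.

\section{Application to an Aerial Vehicle}\label{sec:vehicle}

We revisit the vehicle of \cite{WLvG}, replacing uniform gravity by an arbitrary smooth ambient acceleration $a(x)\in\R^3$. The state $x=(R,p,v,\omega)$ consists of the attitude, the world-frame position and velocity, and the body angular velocity. With body moment and force $u=(\mu,\phi)$, the dynamics are
\begin{align*}
\dot R&=R\omega_\times,&\dot v&=\tfrac1mR\phi+a(x),\\
\dot p&=v,&\dot\omega&=\mathbb J^{-1}(\mu-\omega\times\mathbb J\omega).
\end{align*}
The matrix group $\mathrm{SE}_2(3)$ acts by
\[
\Phi_g(x)=(R_gR,\ p_g+R_gp,\ v_g+R_gv,\ \omega).
\]
We use the section $s(\omega)=(I,0,0,\omega)$ and the invariant metric $|\dot R|^2+|\dot p|^2+|\dot v|^2+|\dot\omega|^2$.

\subsection{Defect of the Aerial Vehicle}

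The residual and the generators are
\begin{align*}
\Delta_{(g,u)}(x)&=\big(0,\ R_g^\top v_g,\ R_g^\top a(\Phi_g(x))-a(x),\ 0\big),\\
\xi_M(x)&=(\xi_RR,\ \xi_p+\xi_Rp,\ \xi_v+\xi_Rv,\ 0).
\end{align*}
Choosing $\xi_R=0$ and $\xi_p=R_g^\top v_g$ shows that $\da(f)\le\kappa$, where
\[
\kappa=\sup_g\,\inf_{\xi_v\in\R^3}\,\sup_x\big|R_g^\top a(\Phi_g(x))-a(x)-\xi_v\big|.
\]

\begin{proposition}\label{prop:vehicle}
If $\kappa<\infty$ and $\eps>0$, there exist $a_0\in\R^3$, $k_1,k_2\in\R$, and a smooth map $b:\R^3\to\R^3$ such that, for all $x$,
\[
\big|a(x)-a_0-k_1p-k_2v-Rb(\omega)\big|\le(2+\eps)\,\kappa.
\]
\end{proposition}

\begin{proof}
Let $F$ be the cascade from Theorem~\ref{thm:main}(ii). By Fact~\ref{fact:whitehead}, its cocycle is the sum of the coboundary of some $\zeta\in\g$ and a cocycle $\eta$ that vanishes on $\mathrm{SO}(3)$. The derivative of $\eta$ is a derivation, so it preserves the radical $\R^3\oplus\R^3$, and it commutes with the action of $\mathfrak{so}(3)$. By Schur's lemma, it acts on the radical as a real $2\times2$ matrix. Hence
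\[
\eta(R,p,v)=(0,\ k_3p+k_4v,\ k_1p+k_2v),
\]
and $F-\zeta-W_\eta$ is invariant. The $p$- and $v$-components of $F_u$ are therefore
\begin{align*}
&\zeta_p+(\zeta_R+k_3I)p+k_4v+Rb_1(\omega,u),\\
&\zeta_v+\zeta_Rv+k_1p+k_2v+Rb_2(\omega,u),
\end{align*}
for smooth maps $b_1$ and $b_2$. The first stays within a bounded distance of $v$ as $p$ varies, so $\zeta_R+k_3I=0$. Since $\zeta_R$ is skew-symmetric, it vanishes. Comparing the second component with $\dot v$ at $u=0$ gives the claim.
\end{proof}

Thus, any force field with finite $\kappa$ is approximated by the sum of uniform gravity, an isotropic spring, isotropic linear drag, and a body-fixed force depending only on $\omega$.

\subsection{Error Dynamics}

Let $\tilde R=\hat R^\top R$, $\tilde p=\hat R^\top(p-\hat p)$, and $\tilde v=\hat R^\top(v-\hat v)$. Differentiating and using Proposition~\ref{prop:vehicle}, we obtain
\begin{align*}
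\dot{\tilde R}&=\tilde R\omega_\times-\hat\omega_\times\tilde R,\qquad\dot{\tilde p}=\tilde v-\hat\omega_\times\tilde p,\\
\dot{\tilde v}&=\tfrac1m(\tilde R\phi-\hat\phi)-\hat\omega_\times\tilde v+k_1\tilde p+k_2\tilde v\\
&\quad+\tilde Rb(\omega)-b(\hat\omega)+\nu,
\end{align*}
where $|\nu|\le2(2+\eps)\kappa$. Together with the equations for $\omega$ and $\hat\omega$, this is a 15-dimensional system. The reduction found in \cite{WLvG} for uniform gravity therefore persists for every ambient acceleration with finite $\kappa$, at the cost of one bounded disturbance.

\section{Conclusion}\label{sec:conclusion}

We extended the equivalence between weak invariance and group affine cascades to a two-sided estimate with optimal constants. For free and proper actions with a global section, the estimate holds at each input value for all matrix Lie groups with finitely many components. Among connected groups, it can fail exactly for the exceptional ones. Where the estimate holds, a finite autonomous defect also suffices to remove the group from the error dynamics, up to bounded disturbances. All of these bounds concern the values of vector fields over the whole state space. Estimates on bounded operating regions, and estimates for derivatives of the remainder, are not addressed here and would be useful for filter design.

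\end{document}
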